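\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{Example}{Example}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{A Sorting-based Proof of Optimal Channel Utilization under Harmonic Age of Information Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sources report to a fusion center over shared reliable channels, and the age of information (AoI) of each source must stay within a prescribed limit. The number of channels cannot be smaller than the load, which is the sum of the reciprocals of the limits. Wang, Sun, Sun, Zhou and Niu showed that the load, rounded up, is enough for a harmonic vector of limits, and also for two harmonic vectors whose total load is an integer. We derive both results from one counting step. The transmissions of each group of sources receive equally spaced time stamps and are served in sorted order. It then suffices to count the stamps in an interval. The proof uses no auxiliary sources, Diophantine equations or search for free slots. It also shows that, for two harmonic vectors, the total load need not be an integer.
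\end{abstract}

\section{Introduction}

A controller that acts on remote measurements needs those measurements to be recent. Age of information (AoI) \cite{kaul} expresses this need by recording how old the newest delivered measurement is. When every source $n$ has a hard limit $d_n$ on its AoI, the basic design question is how many channels to provide. The load $\rho=\sum_n 1/d_n$ gives the lower bound $\lceil\rho\rceil$, which is not always attainable.

For one channel, Li \emph{et al.} \cite{li} construct a scheduler whenever $\rho\leq\ln2$. Liu \emph{et al.} \cite{liu} attain $\lceil\rho\rceil$ channels when each limit divides the next. The subject of this paper is the result of Wang \emph{et al.} \cite[Theorems 1 and 2]{wang}, on which their grouping algorithm is built: a cyclic scheduler attains $\lceil\rho\rceil$ for one harmonic vector of limits (Definition~\ref{harmonic}), and for two such vectors if $\rho$ is an integer. Their proof combines three schedulers, one of which rests on a linear Diophantine equation.

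The same model is known as pinwheel scheduling for one channel \cite{holte89} and as windows scheduling for several \cite{barnoy}. The closest result there is due to Holte \emph{et al.} \cite{holte92}: one channel suffices if $\rho\leq1$ and the limits take two distinct values. Kawamura \cite{kawamura} gives a short proof of it using fractional periods, task splitting and the Rayleigh--Beatty partition of the integers. These tools also yield the harmonic results, as we explain in Section~\ref{remarks}.

Our construction serves requests in the order of evenly spaced virtual times. This is the idea of VirtualClock \cite{zhang}, and evenly spaced ideal times are also used in \cite{kempe}. Counting positions in a merge of two arithmetic progressions is a folklore proof of Beatty's theorem. What we add is that this count, applied to groups of sources, is the whole proof for harmonic constraints. Specifically:

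\begin{itemize}
\item We prove one merging inequality (Lemma~\ref{merge}). Applying it once gives the theorem for one harmonic vector. Applying it again gives the theorem for two, without the assumption that $\rho$ is an integer.
\item For $h\geq2$ harmonic vectors, the same inequality shows that $\lceil\rho+(h-2)/\min_n d_n\rceil$ channels suffice. An example shows that $\lceil\rho\rceil$ can be too few when $h=3$.
\end{itemize}

Section II fixes the model, and Section III states the problem and the merging inequality. Section IV proves the two theorems. Section V treats more than two vectors and compares the proofs, and Section VI concludes. None of our proofs relies on a cited result.

\section{System Model}

We use the model of \cite{wang}. The sources $\bm{N}=\{1,\ldots,N\}$ share $K$ reliable channels in time slots $t=1,2,\ldots$. A scheduler $\bm{\pi}$ sets $U_n(t)=1$ if source $n$ transmits in slot $t$, and $U_n(t)=0$ otherwise. A channel carries one transmission per slot, so $\sum_n U_n(t)\leq K$. The AoI of source $n$ starts from $A_n(1)=1$ and evolves as
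\begin{equation}
A_n(t+1)=\begin{cases}1,&U_n(t)=1,\\ A_n(t)+1,&U_n(t)=0.\end{cases}
\end{equation}
The scheduler is \emph{cyclic} if the functions $U_n$ have a common period.

The AoI constraints form a vector $\bm{d}=[d_1,\ldots,d_N]$ of positive integers. A \emph{group} is a nonempty set $G\subseteq\bm{N}$, and its \emph{load} is $\rho(G)=\sum_{n\in G}1/d_n$. We write $\rho=\rho(\bm{N})$.

\section{Problem Formulation and Analysis}

Let $K^\star$ be the optimal value of
\begin{equation}\label{problem}
\begin{split}
\min_{\bm{\pi}}\ \ &K,\\
\text{s.t.}\ \ &A_n(t)\leq d_n,\quad\forall n\in\bm{N},\ \forall t\geq1.
\end{split}
\end{equation}
The constraint on source $n$ says that it transmits at least once in any $d_n$ consecutive slots. The standard lower bound follows.

\begin{lemma}\label{lower}
For any AoI constraints, $K^\star\geq\lceil\rho\rceil$.
\end{lemma}

\begin{proof}
In $C=\lcm(d_1,\ldots,d_N)$ consecutive slots, source $n$ transmits at least $C/d_n$ times. Hence $KC\geq\rho C$.
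\end{proof}

To meet this bound, we specify only the order in which the sources are served.

\begin{definition}\label{order}
A \emph{service order} for a group $G$ is a periodic sequence of members of $G$, indexed by $\mathbb{Z}$, in which every member occurs. The \emph{gap} $g_n$ is the largest difference between the positions of consecutive occurrences of $n$. The order is \emph{tight} if $g_n\leq d_n\rho(G)$ for all $n\in G$.
\end{definition}

Given a service order for $\bm{N}$, let the sources in positions $(t-1)K+1,\ldots,tK$ transmit in slot $t$. A source listed more than once in a slot transmits once. This is a cyclic scheduler on $K$ channels. Any $d_n$ consecutive slots cover $Kd_n$ consecutive positions, so the AoI constraints hold if
\begin{equation}\label{goal}
g_n\leq Kd_n,\quad\forall n\in\bm{N}.
\end{equation}
We obtain orders with small gaps by sorting.

\begin{lemma}\label{merge}
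If disjoint groups $G_1,\ldots,G_h$ with loads $\rho_1,\ldots,\rho_h$ have tight service orders, then their union has a service order in which every source $n$ satisfies
\begin{equation}\label{count}
g_n\leq\sum_{j=1}^{h}\lceil d_n\rho_j\rceil.
\end{equation}
\end{lemma}

\begin{proof}
Give entry $i$ of the order for $G_j$ the stamp $i/\rho_j$. Sort all entries by stamp, breaking ties by increasing $j$. Each stamped order repeats after a rational amount of time, so the sorted sequence is periodic.

By tightness, consecutive occurrences of a source $n\in G_a$ have stamps $s<s'\leq s+d_n$. The entries of $G_j$ after the first occurrence, up to and including the second, have stamps in $(s,s']$ if $j\leq a$, and in $[s,s')$ if $j>a$. A half-open interval of length at most $d_n$ contains at most $\lceil d_n\rho_j\rceil$ multiples of $1/\rho_j$. Summing over $j$ gives \eqref{count}.
\end{proof}

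\section{Schedulers for Harmonic AoI Constraints}

For harmonic constraints, nothing is lost in the roundings of \eqref{count}. We first recall the definition from \cite{wang}.

\begin{definition}\label{harmonic}
Let a vector of positive integers take the values $u_1<\cdots<u_v$, with multiplicities $o_1,\ldots,o_v$. It is \emph{harmonic} if, for every $j$, $u_1$ divides $u_j$ and $u_j/u_1$ divides $o_j$.
\end{definition}

In \cite{wang} it is also required that $v\geq2$. We allow $v=1$.

\begin{thm}\label{one}
If $\bm{d}$ is harmonic, then the sources have a tight service order. Consequently $K^\star=\lceil\rho\rceil$, and a cyclic scheduler attains this value.
\end{thm}

\begin{proof}
Let $G_j$ consist of the sources with constraint $u_j$, so that $\rho_j=o_j/u_j$. Round robin on $G_j$ has gap $o_j=u_j\rho_j$ and is therefore tight. For all $n$ and $j$,
\begin{equation}\label{integer}
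d_n\rho_j=\frac{d_n}{u_1}\cdot\frac{o_j}{u_j/u_1}\in\mathbb{Z}.
\end{equation}
Lemma~\ref{merge} thus gives an order with $g_n\leq\sum_j d_n\rho_j=d_n\rho$. It satisfies \eqref{goal} for $K=\lceil\rho\rceil$, which is optimal by Lemma~\ref{lower}.
\end{proof}

Since the resulting order is tight, it can be merged again.

\begin{thm}\label{two}
Suppose that $\bm{N}$ is partitioned into two groups, each with harmonic AoI constraints. Then $K^\star=\lceil\rho\rceil$, and a cyclic scheduler attains this value.
\end{thm}

\begin{proof}
Apply Lemma~\ref{merge} to the two tight orders given by Theorem~\ref{one}. For a source $n$, let $\alpha$ be the load of its own group and $\beta$ the load of the other. Summing \eqref{integer} within its own group shows that $d_n\alpha$ is an integer. Hence
\begin{equation}\label{twogap}
g_n\leq d_n\alpha+\lceil d_n\beta\rceil=\lceil d_n\rho\rceil\leq\lceil\rho\rceil d_n.
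\end{equation}
This is \eqref{goal} for $K=\lceil\rho\rceil$, which is optimal by Lemma~\ref{lower}.
\end{proof}

This completes the proof of the main results. Theorem~\ref{one} gives \cite[Theorem 1]{wang}. The case $\rho\in\mathbb{Z}$ of Theorem~\ref{two} gives \cite[Theorem 2]{wang} and, for two constant vectors, \cite[Lemma 4]{wang}. In the next example the load is not an integer.

\begin{Example}
Let $A,B,C$ have constraints $[3,6,6]$ and let $D,E,F$ have constraints $[7,14,14]$. The loads are $2/3$ and $2/7$, so $\rho=20/21$. Theorem~\ref{one} gives the repeating orders $ABAC$ and $DEDF$. Stamping them at multiples of $3/2$ and $7/2$ and sorting gives a scheduler that begins as follows.
\begin{center}
\normalfont\footnotesize
\setlength{\tabcolsep}{1.05mm}
\begin{tabular}{l cccccccccccc}
time slot&1&2&3&4&5&6&7&8&9&10&11&12\\
stamp&0&0&1.5&3&3.5&4.5&6&7&7.5&9&10.5&10.5\\
channel 1&A&D&B&A&E&C&A&D&B&A&C&F
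\end{tabular}
\end{center}
It uses one channel, whereas scheduling the groups separately takes two.
\end{Example}

\section{Extensions and Remarks}

\subsection{Exact Intervals and Fixed Channels}

The constructions in \cite{wang} serve source $n$ exactly every $d_n$ slots, always on the same channel. Problem \eqref{problem} does not ask for this, but sorting provides it under the same hypotheses.

Suppose that $\rho=K$ is an integer in either theorem, and let the final order have period $P$. Since $g_n\leq Kd_n$, source $n$ occurs at least $P/(Kd_n)$ times per period. These lower bounds sum to $P$, so all are attained. Consecutive occurrences of $n$ are therefore exactly $Kd_n$ positions apart. If the $k$-th entry of each slot uses channel $k$, both properties follow.

For one harmonic vector with non-integer load, first add $u_1(\lceil\rho\rceil-\rho)$ idle sources with constraint $u_1$. The vector remains harmonic, and its load becomes $\lceil\rho\rceil$.

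\subsection{More Than Two Harmonic Vectors}

\begin{corollary}\label{many}
If $\bm{N}$ is partitioned into $h\geq2$ groups, each with harmonic AoI constraints, then a cyclic scheduler meets the constraints with
\begin{equation}
K=\left\lceil\rho+\frac{h-2}{\min_n d_n}\right\rceil
\end{equation}
channels.
\end{corollary}

\begin{proof}
Merge the $h$ tight orders given by Theorem~\ref{one}. In \eqref{count}, the term for the group containing $n$ needs no rounding, and each other term is rounded up by less than one. Thus $g_n<d_n\rho+h-1\leq Kd_n+1$. As $g_n$ is an integer, \eqref{goal} holds.
\end{proof}

Theorem~\ref{two} itself fails for three groups, even when the load is an integer.

\begin{Example}
The harmonic vectors $[3,6,6]$, $[8,16,16]$ and $[24,48,48]$ have total load $1$. Suppose that one channel suffices. Any $48$ consecutive slots split into $48/d_n$ windows of length $d_n$, each containing a transmission of source $n$. Since $\sum_n48/d_n=48$, each window contains exactly one. The starting slot is arbitrary, so source $n$ occupies a full residue class modulo $d_n$. But every class modulo $3$ meets every class modulo $8$, a contradiction. Hence $K^\star=2$, the value given by Corollary~\ref{many}.
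\end{Example}

\subsection{Remarks}\label{remarks}

We compare the argument with two earlier approaches.

\begin{itemize}
\item In \cite{wang}, each harmonic vector is replaced by auxiliary sources with a common constraint. These are scheduled first, and their slots are then handed to the real sources by a first-available rule. For two vectors, the auxiliary sources need a further scheduler. It is obtained by solving a Diophantine equation and laying out blocks whose length is the greatest common divisor of the two smallest values. Lemma~\ref{merge} replaces all of these steps. No collision or capacity check is needed, because sorting gives each entry its own position.

\item Theorems~\ref{one} and~\ref{two}, including non-integer load, can also be deduced from the pinwheel literature. Multiply all constraints by $\lceil\rho\rceil$ to pass to one channel, reduce to at most two distinct values by the splitting rule \cite[Lemma 4]{kawamura}, and apply the two-value theorem \cite{holte92}. We therefore regard the proof, rather than the stronger statement, as our contribution. The short proof of the two-value theorem in \cite{kawamura} extends the problem to fractional periods, uses splitting and weakening in that setting, and constructs two complementary Beatty sequences. Our proof needs neither the extended problem nor the reductions. One count handles the sources within a harmonic vector and the interaction between two vectors, and the two-value theorem for integer periods comes out as a special case.
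\end{itemize}

The second step of the algorithm in \cite{wang}, which applies the scheduler of \cite{liu} to heuristically chosen groups, is a separate matter and is not treated here.

\section{Conclusion}

When the AoI constraints consist of one or two harmonic vectors, the minimum number of channels is the load rounded up. An optimal cyclic scheduler is obtained from round robin by sorting time stamps once or twice. Harmonicity makes the count of stamps exact in the first sort. In the second sort only one term is rounded, and the rounding is absorbed because the number of available positions is an integer. With three harmonic vectors, an additional channel can be necessary.

\end{document}
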